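# Budgeted Stochastic Gradient Descent with Model Size Linear in the Effective Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

A kernel online learner should converge as fast as Stochastic Gradient Descent (SGD) while keeping few support vectors. Nonparametric Budgeted SGD attains the rate $O(1/T)$, but its model can grow linearly in $T$. We give a single-pass algorithm that attains the same rate while storing $O(1+d(T))$ points in expectation, where $d(T)$ is the effective dimension of the kernel at scale $1/T$. We assume i.i.d. data, a bounded kernel, and a regularized convex loss that is Lipschitz on the relevant range. This covers the Hinge, Logistic, L1 and $\varepsilon$-insensitive losses, and L2 with bounded labels. The algorithm needs neither the horizon nor the spectrum. Neither bound has a logarithmic factor, and both also hold with high probability. For the four globally Lipschitz losses and sufficiently large $T$, we prove that this model size is optimal up to absolute constants, in the worst case over problems whose eigenvalues obey any prescribed bound.

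## 1 Introduction

Kernel SGD minimizes a $\lambda$-strongly convex regularized risk at the rate $O(1/(\lambda T))$ [15, 20]. It may add a support vector in every round, so memory and prediction time grow with the stream. Budgeted SGD [22] caps the number of support vectors, at the price of an error term that need not vanish.

Le, Nguyen, Nguyen and Phung [16] removed this term with Nonparametric Budgeted SGD (NBSGD), which performs budget maintenance in round $t$ only with probability $\min(1,\beta/t)$. Their main result (Thm. 11 there) is an $O(1/T)$ rate in expectation for a suffix average. Their Thm. 12 gives $O(1/(\delta T))$ with probability $1-\delta$ for a random iterate. However, NBSGD removes at most $\beta(1+\log T)$ vectors in expectation. For fixed $\beta$ and a loss whose gradient never vanishes, it keeps almost the entire stream.

We determine how many support vectors the $O(1/T)$ rate requires. Let $\sigma_1\ge\sigma_2\ge\cdots$ be the eigenvalues of the kernel covariance operator, and put

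$$d(T)=\sum_j\min(1,T\sigma_j).$$

For i.i.d. data, $K(x,x)\le1$, and loss derivatives bounded by $G$ on the relevant range (Sec. 3), we prove the following.

- **Rate and size.** Our algorithm, Priority Budgeted SGD (PBSGD), has expected error at most $35G^2/(\lambda T)$. In round $T$ it stores at most $31d(T)+40$ points in expectation, which is $o(T)$ for every fixed distribution.
- **Confidence.** When tuned for confidence $1-\delta$, it has error $O(G^2\log(2/\delta)/(\lambda T))$ and size $O(d(T)+\log(2/\delta))$.
- **Fixed budget.** Under a hard budget $B$ of order at least $\log(2/\delta)+\log\log T$, a stopped version has error $O\big(\frac{G^2\log(2/\delta)}{\lambda}(\frac1T+\frac1k\sum_{j>k}\sigma_j)\big)$ with probability $1-\delta$, where $k=\lfloor B/93\rfloor$.
- **Optimality.** Fix any upper bound on the eigenvalues, and let $T$ exceed a constant multiple of $1/\lambda$ and of the reciprocal of the bound on $\sigma_1$. On some problem obeying that bound, error $O(1/(\lambda T))$ requires $\Omega(d(T))-O(1)$ support vectors, with $d$ computed from the bound.

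## 2 Related Work

*Removal and projection.* Removal, projection and merging are analyzed in [22], and an unbiased removal rule in [23]. Projectron [19] and POLK [14] compress the model subject to a tolerance. Consider the rule that stores a point when its squared distance to the current span exceeds $\alpha$. If the normalized eigenvalues decay like $j^{-p}$, it stores $O((T/\alpha)^{1/p})$ points [17], see also [21]. Keeping the gradient bias at $T^{-1/2}$ means $\alpha=1/T$, which gives $O(T^{2/p})$ points, whereas we need $O(T^{1/p})$ for $p>1$. Under exponential decay both bounds are $O(\log T)$.

*Leverage score sampling.* The closest guarantee we know for general spectra and nonsmooth losses is that of Della Vecchia et al. [5]. Their batch Nyström estimator matches the $T^{-1/2}$ risk bound of the full estimator with order $d(T)\log T$ landmarks at fixed confidence. The streaming dictionaries SQUEAK [2] and KORS [1] exceed the effective dimension by factors $\log T$ and $\log^2T$. They approximate the kernel matrix spectrally on arbitrary streams, which we do not attempt. For i.i.d. optimization we remove the logarithms and prove a matching lower bound.

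*Adaptive sampling.* With access to a whole matrix, $O(k)$ columns approximate it within a constant factor of the best rank-$k$ Frobenius error [12]. Sampling by squared residuals is studied in [3, 6, 10], with recent batch analyses in [7, 9]. Our Lemma 10 is a scalar, higher-moment version of the residual recursion in [3, 10].

*Other ingredients.* Weights of the form $1/u$ with $u$ uniform come from priority sampling [8]. Admission by online ridge leverage comes from [1, 4], and local search on a log-determinant is standard in experimental design [18]. The step size and averaging weights are from [15]; see [13] for high-probability bounds without a budget. Our lower bound adapts the column selection example of [6]. The main new step is the analysis of the admission and eviction rule, which bounds both the size of the dictionary and its turnover by $O(d(T))$.

## 3 Problem Settings

Let $K(x,x')=\langle\Phi(x),\Phi(x')\rangle$, where $\Phi$ maps into a separable Hilbert space and $\|\Phi(x)\|\le1$. As in [16], we minimize

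$$f(\mathbf w)=\frac\lambda2\|\mathbf w\|^2+\mathbb E_{(x,y)\sim\mathbb P}\,\ell(\langle\mathbf w,\Phi(x)\rangle,y)$$

from independent samples $(x_t,y_t)\sim\mathbb P$. In the batch setting $\mathbb P$ is the empirical distribution. The loss is nonnegative and convex in its first argument, $f$ is finite, and $\mathbf w^*$ is its minimizer.

**Assumption.** There are $R\in(0,\infty]$ and $G>0$ such that $\|\mathbf w^*\|\le R$ and every subgradient $\ell'(a,y)$ with $|a|\le R$ satisfies $|\ell'(a,y)|\le G$.

For Hinge, Logistic, L1 and $\varepsilon$-insensitive losses, take $R=\infty$ and $G=1$. For L2 with $|y|\le y_{\max}$, strong convexity gives $y_{\max}^2\ge f(\mathbf 0)\ge\lambda\|\mathbf w^*\|^2$. We can then take $R=y_{\max}\lambda^{-1/2}$ and $G=2(R+y_{\max})$.

Let $\Sigma=\mathbb E[\Phi(x)\otimes\Phi(x)]$ have eigenvalues $\sigma_1\ge\sigma_2\ge\cdots$, whose sum is at most $1$. Write $\tau_k=\sum_{j>k}\sigma_j$. Then

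$$d(n)=\sum_j\min(1,n\sigma_j)=\min_{k\ge0}\,(k+n\tau_k).$$

This lies between the usual effective dimension $\operatorname{tr}\big(\Sigma(\Sigma+I/n)^{-1}\big)$ and twice that quantity. Dominated convergence gives $d(n)=o(n)$.

## 4 Priority Budgeted SGD

Write $\phi_t=\Phi(x_t)$. Each instance receives an independent uniform variable $u_t\in(0,1)$, which it keeps, and we put $v_t=\phi_t/\sqrt{u_t}$. For an index set $A$, define

$$M(A)=I+\sum_{i\in A}v_i\otimes v_i .$$

An *epoch* consists of the rounds $n,\dots,2n-1$, where $n$ is a power of two. The algorithm maintains an *active set* $A$, which determines the sampling probabilities, and a set $U\supseteq A$ of points retained for the current epoch. Let $P_U$ be the orthogonal projection onto $\operatorname{span}\{\phi_i:i\in U\}$, and let $\Pi_R$ be the projection onto the ball of radius $R$.

**Algorithm 1** Priority Budgeted SGD.

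**Input:** $\lambda$, $K$, $R$, and a confidence parameter $L\ge1$.

Set $\mathbf w_1=\mathbf 0$ and $A=U=\emptyset$. For $t=1,2,\dots$:

1. Receive $(x_t,y_t)$, draw $u_t$, and let $\alpha_t=\ell'(\langle\mathbf w_t,\phi_t\rangle,y_t)$.
2. Compute $r_t=M(A)^{-1}\phi_t$, $\;p_t=\langle\phi_t,r_t\rangle$ and $\pi_t=\max\{p_t,\min(1,L/t)\}$.
3. Let $Z_t=\mathbf 1\{u_t<\pi_t\}$ and $\psi_t=(\phi_t-r_t)+Z_tr_t/\pi_t$. If $Z_t=1$, add $t$ to $U$.
4. If $u_t<p_t$, add $t$ to $A$. Then, while some $i\in A$ has $\langle v_i,M(A)^{-1}v_i\rangle<1/2$, remove the oldest such $i$ from $A$.
5. Set $\mathbf w_{t+1}=\Pi_R\big(\mathbf w_t-\eta_t(\lambda\mathbf w_t+\alpha_t\psi_t)\big)$, where $\eta_t=\frac{2}{\lambda(t+1)}$.
6. If $t+1$ is a power of two, replace $\mathbf w_{t+1}$ by $P_U\mathbf w_{t+1}$, and then reset $U=A$.

**Output after any round $T$:** with $n_T$ the largest power of two not exceeding $T$ and $t_1=\max(1,n_T/2)$,

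$$\overline{\mathbf w}_T=\frac{\sum_{t=t_1}^Tt\,\mathbf w_t}{\sum_{t=t_1}^Tt}.$$

Let $A_t$ be the active set after round $t$, with $A_0=\emptyset$. The vector $\phi_t-r_t$ lies in the span of the points in $A_{t-1}$, so $\psi_t$ needs a new support vector only if $Z_t=1$. By step 6, each iterate is supported on the sets $U$ of its own epoch and the preceding one. Hence the current iterate, the active set and the output are all supported on

$$S_T=A_{t_0-1}\cup\{t\in[t_0,T]:Z_t=1\},\qquad t_0=\max(1,n_T/4).$$

All other instances are discarded. Thus $|S_T|$ counts every stored point, including those needed for averaging.

**Theorem 1.** *Under the assumptions of Sec. 3, the following hold for every $T\ge1$ and $L\ge1$.*

*(a) The expected errors satisfy*

$$\mathbb E[f(\overline{\mathbf w}_T)-f(\mathbf w^*)]\le\frac{35G^2}{\lambda T},\qquad\mathbb E\|\mathbf w_{T+1}-\mathbf w^*\|^2\le\frac{52G^2}{\lambda^2(T+1)}.$$

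*(b) For every $z\ge L$, with probability at least $1-3e^{-z}$,*

$$f(\overline{\mathbf w}_T)-f(\mathbf w^*)\le\frac{600\,G^2z^2}{L\lambda T}.$$

*(c) For every $z>0$, with probability at least $1-5e^{-z}$,*

$$|S_T|\le31\,d(T)+6L+13z.$$

*Consequently $\mathbb E|S_T|\le31\,d(T)+6L+34$.*

*Remark 2.* Take $z=L=\log(8/\delta)$. With probability $1-\delta$, the error is at most $600G^2L/(\lambda T)$ and the size is at most $31d(T)+19L$. In comparison, NBSGD has a factor $1/\delta$ in its error bound and can have linear size. Here $d(T)=O(T^{1/p})$ if $\sigma_j=O(j^{-p})$ with $p>1$, and $d(T)=O(\log T)$ under exponential decay.

*Remark 3.* On the same event, the unregularized risk of $\overline{\mathbf w}_T$ exceeds that of any $\mathbf w$ by at most $\frac\lambda2\|\mathbf w\|^2+600G^2L/(\lambda T)$. For a globally Lipschitz loss, $\lambda=T^{-1/2}$ therefore gives the $T^{-1/2}$ rate of [5] in one pass and without the factor $\log T$ in the model size. We do not address the faster rates that [5] obtains under further conditions.

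The algorithm can also respect a hard budget $B$. Halt just before the first round $t$ that would give $|S_t|>B$, or after round $T$ if there is none. Let $\nu$ be the last completed round.

**Corollary 4.** *Let $\delta\in(0,1)$, $L=\log(10/\delta)$, $B\ge57L+39\log(1+\log_2T)$ and $k=\lfloor B/93\rfloor$. The stopped algorithm never retains more than $B$ points. Under the assumptions of Sec. 3, with probability at least $1-\delta$,*

$$f(\overline{\mathbf w}_\nu)-f(\mathbf w^*)\le\frac{2700\,G^2L}{\lambda}\left(\frac1T+\frac{2\tau_k}{k}\right).$$

## 5 Optimality of the Model Size

Fix a sequence $\bar\sigma_1\ge\bar\sigma_2\ge\cdots\ge0$ with $\bar\sigma_1>0$ and sum at most $1$. Define $\bar d$ and $\bar\tau_k$ from it as in Sec. 3. Call a kernel and distribution *admissible* if $K(x,x)\le1$ and $\sigma_j\le\bar\sigma_j$ for all $j$.

The next theorem concerns representation alone. It applies to any method that outputs a kernel expansion, even one that knows $\mathbb P$ and places its support vectors anywhere in the input space.

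**Theorem 5.** *Take any of the five losses, and a real number $n\ge\max(1/\bar\sigma_1,6/\lambda)$. There is an admissible problem on which every linear combination $\mathbf w$ of fewer than $(\bar d(n)-1)/2$ feature vectors satisfies*

$$f(\mathbf w)-f(\mathbf w^*)\ge\frac1{216\,\lambda n}.$$

**Corollary 6.** *Let $C\ge1$ and $T\ge432\,C\max(1/\bar\sigma_1,6/\lambda)$. Suppose that, for one of the five losses, a method outputs a kernel expansion with expected error at most $C/(\lambda T)$ on every admissible problem. Then on some admissible problem its expected number of support vectors is at least*

$$\frac14\left(\frac{\bar d(T)}{432\,C}-1\right).$$

*Remark 7.* For the four losses with $G=1$, PBSGD with $L=1$ achieves $C=35$ with expected size at most $31\bar d(T)+40$. The bounds match up to absolute multiplicative and additive constants, with no regularity condition on $\bar\sigma$. For L2 the hard problem has labels equal to $1$, and with bounded labels the match is up to factors depending on $\lambda$ and $y_{\max}$.

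*Remark 8.* Let $k=2B+2$, and suppose that $n=k/\bar\tau_k$ is finite and meets the condition of Thm. 5. Since $\bar d(n)\ge\min(k,n\bar\tau_k)=k$, a budget $B$ forces error at least $\bar\tau_k/(216\lambda k)$ on some admissible problem. So the form of the tail term in Cor. 4 is necessary, up to a constant factor in the budget.

## 6 Budget Maintenance Strategy

Alg. 1 needs only kernel evaluations. Let $K_A$ be the Gram matrix of the active points, $\boldsymbol k_t=[K(x_i,x_t)]_{i\in A}$, and $H=(K_A+\operatorname{diag}(u_i)_{i\in A})^{-1}$. The Woodbury identity gives

$$\phi_t-r_t=\sum_{i\in A}(H\boldsymbol k_t)_i\,\phi_i,\qquad p_t=K(x_t,x_t)-\boldsymbol k_t^{\mathsf T}H\boldsymbol k_t,\qquad\langle v_i,M(A)^{-1}v_i\rangle=1-u_iH_{ii}.$$

Each insertion or removal updates $H$ in $O(|A|^2)$ operations, and each index is inserted and removed at most once. Step 6 solves one Gram system per epoch. The output is obtained from two running sums, one for the current epoch and one for the preceding epoch.

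If the Gram matrix of the stored points is cached, round $t$ uses at most $|S_t|+1$ kernel evaluations. With $L=1$, the expected total over $T$ rounds is $O(T(1+d(T)))$.

## 7 Conclusion

For i.i.d. data, bounded kernels and Lipschitz convex losses, the $O(1/T)$ rate of kernel SGD can be kept with a model whose size is proportional to the effective dimension. This size is necessary in the worst case under any prescribed eigenvalue bound, once $T$ is large enough. Particular kernels and distributions may allow smaller models. We have not optimized the constants or evaluated the algorithm experimentally.

# Supplementary Material

Write $\mathbb E_t$ for expectation conditional on the first $t-1$ rounds, and let $V=G^2/\lambda^2$. We use two standard tail bounds.

**Chernoff bound.** If $\xi_t\in[0,1]$ are adapted and $\sum_t\mathbb E_t\xi_t\le\mu$ almost surely, then $\sum_t\xi_t\le(e-1)\mu+z$ with probability at least $1-e^{-z}$. This follows from $e^\xi\le1+(e-1)\xi$ and Markov's inequality.

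**Freedman's inequality** [11]. Let $m_1,\dots,m_T$ be martingale differences with $|m_t|\le b$ and $\sum_t\mathbb E_tm_t^2\le s^2$ almost surely. With probability at least $1-e^{-z}$, all partial sums are at most $\sqrt{2s^2z}+\frac23bz$.

## A Convergence Analysis

**Lemma 9.** *Conditionally on the past and on $(x_t,y_t)$, the vector $\psi_t$ has mean $\phi_t$, and $\|\psi_t\|^2$ has mean at most $2$. For $t\le T$ we have $\|\psi_t\|\le2\sqrt\rho$, where $\rho=\max(1,T/L)$.*

*Proof.* Since $M(A)\succeq I$, we have $\|r_t\|^2\le p_t\le\pi_t\le1$ and $\|\phi_t-r_t\|\le1$. The variable $Z_t$ is conditionally Bernoulli with mean $\pi_t$. Hence the mean of $\psi_t$ is $\phi_t$, and its second moment is $\|\phi_t\|^2+(1/\pi_t-1)\|r_t\|^2\le2$. Finally, $\|\psi_t\|\le1+\pi_t^{-1/2}$ and $\pi_t\ge1/\rho$. ∎

If round $t$ ends an epoch, let $b_t=\|(I-P_U)\mathbf w^*\|^2$, with $U$ taken before its reset. Otherwise let $b_t=0$.

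**Lemma 10.** *For every real $j\ge1$, the variable $\mathcal B_T=\sum_{t\le T}t(t+1)b_t$ satisfies $(\mathbb E\,\mathcal B_T^j)^{1/j}\le4jVT$.*

*Proof.* Let $Q$ be an orthogonal projection and $0<\eta\le1$. The vector $\mathbf w^*-\eta Q\mathbf w^*$ has norm at most $R$, so optimality of $\mathbf w^*$ gives

$$0\le-\lambda\eta(1-\eta/2)\|Q\mathbf w^*\|^2+G\eta\,\mathbb E_x|\langle Q\mathbf w^*,\Phi(x)\rangle|.$$

Divide by $\eta$, let $\eta\to0$, and apply Cauchy–Schwarz:

$$\|Q\mathbf w^*\|^4\le V\,\mathbb E_x\langle Q\mathbf w^*,\Phi(x)\rangle^2.\tag{1}$$

Taking $Q=I$ shows that $\|\mathbf w^*\|^2\le V$.

Fix an epoch of length $n$. Let $q_i=\|Q\mathbf w^*\|^2$, where $Q=I-P_U$ after $i$ of its rounds and before the final reset. For $i<n$, consider the next round $t=n+i$. The operator $M(A)^{-1}$ is positive and is the identity on the orthogonal complement of the active span. Since $A\subseteq U$, it follows that $\pi_t\ge p_t\ge\|Q\phi_t\|^2$.

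If $Z_t=1$ and $Q\phi_t\ne0$, then $q_i-q_{i+1}=\langle Q\mathbf w^*,\phi_t\rangle^2/\|Q\phi_t\|^2$. Otherwise $q_{i+1}=q_i$. By (1),

$$\mathbb E_t[q_i-q_{i+1}]\ge\mathbb E_t\langle Q\mathbf w^*,\phi_t\rangle^2\ge q_i^2/V.$$

Put $a_i=\mathbb Eq_i^j$. From $q_i^j-q_{i+1}^j\ge q_i^{j-1}(q_i-q_{i+1})$ and Jensen's inequality,

$$a_{i+1}\le a_i\big(1-a_i^{1/j}/V\big).$$

If $a_n>0$, the inequality $(1-s)^{-1/j}\ge1+s/j$ gives $a_{i+1}^{-1/j}\ge a_i^{-1/j}+1/(jV)$ for all $i<n$. Thus $a_n^{1/j}\le jV/n$, which also holds if $a_n=0$.

The epoch ends at $t=2n-1$, where $b_t=q_n$ and $t(t+1)\le4n^2$. Its contribution to $\mathcal B_T$ has $L^j$ norm at most $4jVn$. The lengths of the completed epochs sum to at most $T$, so Minkowski's inequality finishes the proof. ∎

**Proof of Theorem 1(a).** Define

$$X_t=\|\mathbf w_t-\mathbf w^*\|^2,\qquad F_t=f(\mathbf w_t)-f(\mathbf w^*),$$
$$g_t=\lambda\mathbf w_t+\alpha_t\psi_t,\qquad\zeta_t=\langle\mathbb E_tg_t-g_t,\mathbf w_t-\mathbf w^*\rangle.$$

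All iterates have norm at most $R$, so $|\alpha_t|\le G$. Lemma 9 and convexity of the loss give $\langle\mathbb E_tg_t,\mathbf w_t-\mathbf w^*\rangle\ge F_t+\lambda X_t/2$. The map $\Pi_R$ does not increase the distance to $\mathbf w^*$, and by Pythagoras step 6 increases the squared distance by at most $b_t$. Therefore

$$X_{t+1}\le(1-\lambda\eta_t)X_t-2\eta_tF_t+2\eta_t\zeta_t+\eta_t^2\|g_t\|^2+b_t.\tag{2}$$

Neither projection increases norms, so convexity of the squared norm yields

$$\lambda^2\|\mathbf w_{t+1}\|^2\le\frac{t-1}{t+1}\lambda^2\|\mathbf w_t\|^2+\frac{2G^2}{t+1}\|\psi_t\|^2.$$

By induction, $\lambda^2\|\mathbf w_{t+1}\|^2\le\frac{2G^2}{t(t+1)}\sum_{s\le t}s\|\psi_s\|^2$. Since $\sum_{t\ge s}\frac1{t(t+1)}=\frac1s$, we get $\sum_{t\le n}\lambda^2\|\mathbf w_t\|^2\le2G^2\sum_{t\le n}\|\psi_t\|^2$. Hence $\sum_{t\le n}\|g_t\|^2\le6G^2\sum_{t\le n}\|\psi_t\|^2$.

Multiply (2) by $t(t+1)$ and sum. For every $n\le T$,

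$$n(n+1)X_{n+1}+\frac4\lambda\sum_{t\le n}tF_t\le\frac4\lambda\sum_{t\le n}t\zeta_t+24V\sum_{t\le T}\|\psi_t\|^2+\mathcal B_T.\tag{3}$$

By Lemmas 9 and 10, the right side has expectation at most $52VT$. Taking $n=T$ gives the distance bound, and also $\mathbb E\sum_{t\le T}tF_t\le13\lambda VT$. The averaging weights satisfy $\sum_{t=t_1}^Tt\ge3T^2/8$, so convexity gives

$$f(\overline{\mathbf w}_T)-f(\mathbf w^*)\le\frac8{3T^2}\sum_{t\le T}tF_t.\tag{4}$$

The claim follows from $104/3<35$. ∎

**Proof of Theorem 1(b).** Put $D=z^2VT/L$, so that $D\ge zVT$. We bound the three terms on the right of (3). Each bound fails with probability at most $e^{-z}$.

First, Lemma 10 with $j=z$ and Markov's inequality give $\mathcal B_T\le4ezVT\le11D$.

Second, $\rho\le T$, so the Chernoff bound applies to $\xi_t=\|\psi_t\|^2/(4T)$ with $\mu=1/2$. It gives $\sum_t\|\psi_t\|^2\le8Tz$, and the middle term is at most $192D$.

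Third, define the martingale differences

$$m_t=\frac{4t}\lambda\,\zeta_t\,\mathbf 1\{t^2X_t\le1800D\}.$$

Lemma 9 gives $\|g_t-\mathbb E_tg_t\|\le3G\sqrt\rho$ and $\mathbb E_t\|g_t-\mathbb E_tg_t\|^2\le2G^2$. Hence

$$|m_t|\le12\sqrt{1800DV\rho},\qquad\mathbb E_tm_t^2\le57600\,DV.$$

If $L\le T$, Freedman's inequality bounds all partial sums by

$$\sqrt{115200\,DVTz}+8z\sqrt{1800\,DVT/L}\le680D.$$

If $L>T$, then $\rho=1$ and $VT^2\le D$, so the partial sums are always at most $12T\sqrt{1800DV}\le680D$.

Suppose all three bounds hold. We show by induction that every indicator in $m_t$ equals $1$. This is true for $t=1$ because $X_1\le V$. If it is true for all $t\le n$, the right side of (3) is at most $(680+192+11)D\le900D$. Then $(n+1)^2X_{n+1}\le2n(n+1)X_{n+1}\le1800D$, which is the next case.

Taking $n=T$ in (3), we conclude that with probability at least $1-3e^{-z}$,

$$\sum_{t\le T}tF_t\le\frac{225\,G^2z^2T}{L\lambda}.\tag{5}$$

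Combining (4) and (5) proves (b). ∎

## B Model Size Analysis

Fix $T$ and $z>0$, and write $d=d(T)$. After every round, step 4 ensures that

$$\langle v_i,M(A_t)^{-1}v_i\rangle\ge\tfrac12\qquad\text{for all }i\in A_t.\tag{6}$$

**Lemma 11.** *With probability at least $1-e^{-z}$, we have $\max_{t\le T}|A_t|\le7d+z$.*

*Proof.* Choose $k$ with $d=k+T\tau_k$, and let $Q$ project onto the orthogonal complement of the top $k$ eigenvectors of $\Sigma$. Fix $t\le T$, and put

$$A'=\{i\in A_t:\|Qv_i\|^2\le1/4\},\qquad C=\sum_{i\in A'}v_i\otimes v_i.$$

Since $I+C\preceq M(A_t)$, (6) gives

$$\frac{|A'|}2\le\operatorname{tr}\big(C(I+C)^{-1}\big)\le k+\operatorname{tr}(QCQ)\le k+\frac{|A'|}4.$$

The middle step uses $C(I+C)^{-1}\preceq I$ on the top $k$ directions and $C(I+C)^{-1}\preceq C$ on their complement. Thus $|A'|\le4k$. Simultaneously for all $t\le T$, it follows that

$$|A_t|\le4k+\sum_{i\le T}\mathbf 1\{u_i<4\|Q\phi_i\|^2\}.$$

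The indicators are independent, with total mean at most $4T\tau_k$. Apply the Chernoff bound and $4(e-1)<7$. ∎

Evicted points remain stored for some time, so we must also bound the number of recent activations. We compare the potential $J_t$ with the deterministic quantity $\Lambda_t$, where

$$J_t=\log\det M(A_t)-|A_t|\log2,\qquad\Lambda_t=\log\det(I+t\Sigma).$$

All determinants are of the identity plus a positive trace-class operator. For $1\le t\le T$,

$$\Lambda_1\le d,\qquad\Lambda_{t+1}-\Lambda_t\le\sum_j\frac{\sigma_j}{1+t\sigma_j}\le\frac dt.\tag{7}$$

Let $\gamma(s)=\max\{0,\log\frac{1+s}2\}$ and $\Gamma_t=\gamma(p_t/u_t)$. Activating $t$ multiplies $\det M(A)$ by $1+p_t/u_t$. Evicting $i$ multiplies it by $1-\langle v_i,M(A)^{-1}v_i\rangle>1/2$, so each eviction increases the potential. Hence

$$J_t-J_{t-1}\ge\Gamma_t.\tag{8}$$

For fixed $p\in[0,1]$ and uniform $u$, the variable $\Gamma=\gamma(p/u)$ satisfies

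$$\mathbb Ee^{\Gamma/2}\le1+p,\qquad\mathbb Ee^{-\Gamma}\le1-\frac p3,\qquad\mathbb Ee^{0.4\cdot\mathbf 1\{u<p\}-\Gamma}\le1.\tag{9}$$

Indeed, $\Gamma=0$ unless $u<p$, and given $u<p$ the ratio $s=u/p$ is uniform. In that case $e^{\Gamma/2}\le s^{-1/2}$, which has mean $2$, and $e^{-\Gamma}=2s/(1+s)$, which has mean $2-2\log2<2/3$. The last bound in (9) also uses $e^{0.4}<3/2$.

**Lemma 12.** *With probability at least $1-e^{-z}$, we have $J_T\le\Lambda_T+2d+2z$.*

*Proof.* Let $W=I+T\Sigma$ and $\kappa_i=\langle\phi_i,W^{-1}\phi_i\rangle$. Then $\kappa_i\in[0,1]$ and $\mathbb E\kappa_i\le d/T$. Since $M(A_T)\preceq W+\sum_{i\in A_T}v_i\otimes v_i$, Hadamard's inequality gives

$$\log\det M(A_T)\le\Lambda_T+\log\det\big(I+[\langle v_i,W^{-1}v_j\rangle]_{i,j\in A_T}\big)\le\Lambda_T+\sum_{i\in A_T}\log(1+\kappa_i/u_i).$$

Therefore $J_T-\Lambda_T\le\sum_{i\le T}\gamma(\kappa_i/u_i)$. The summands are independent, so (9) gives $\mathbb Ee^{(J_T-\Lambda_T)/2}\le(1+d/T)^T\le e^d$. Apply Markov's inequality. ∎

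**Lemma 13.** *Fix $1\le s\le T$. The probability that the event of Lemma 11 holds and $\Lambda_s-J_{s-1}>4.4d+1.2z$ is at most $e^{-z}$.*

*Proof.* For $t\le T$, write $M=M(A_{t-1})$ and $\bar p_t=\mathbb E_tp_t=\operatorname{tr}(M^{-1}\Sigma)$. Concavity of $\log\det$ and (6) give

$$\Lambda_t-\log\det M\le\operatorname{tr}\big(M^{-1}(I+t\Sigma-M)\big)\le t\bar p_t-|A_{t-1}|/2.$$

Because $\log2-\frac12<\frac15$, we obtain

$$\Lambda_t-J_{t-1}\le t\bar p_t+|A_{t-1}|/5.\tag{10}$$

So a low potential forces a high activation probability.

Put $a=7d+z$ and $Y_t=\Lambda_t-J_{t-1}-a/5$. Let $E_t$ be the event that $|A_i|\le a$ for all $i<t$. Both $Y_t$ and $E_t$ are determined by the first $t-1$ rounds. On $E_t$, (10) gives $\bar p_t\ge Y_t/t$. Using (7), (8), (9) and then convexity of the exponential, we have on $E_t$

$$\mathbb E_te^{Y_{t+1}}\le\exp\Big(Y_t+\frac dt-\frac{\bar p_t}3\Big)\le\exp\Big(\Big(1-\frac1{3t}\Big)Y_t+\frac{3d}{3t}\Big)\le\Big(1-\frac1{3t}\Big)e^{Y_t}+\frac{e^{3d}}{3t}.$$

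We have $Y_1\le d$ and $E_{t+1}\subseteq E_t$. Induction therefore gives $\mathbb E[e^{Y_t}\mathbf 1_{E_t}]\le e^{3d}$ for all $t\le T$. By Markov's inequality, $\Pr(E_s\cap\{Y_s>3d+z\})\le e^{-z}$. Finally, $a/5+3d+z=4.4d+1.2z$. ∎

**Proof of Theorem 1(c).** The interval $[t_0,T]$ meets at most three epochs, so $\sum_{t=t_0}^T1/t\le3$. By (7), $\Lambda_T-\Lambda_{t_0}\le3d$. Apply Lemmas 11–13 with $s=t_0$. With probability at least $1-3e^{-z}$, we have $|A_{t_0-1}|\le7d+z$ and, by (8),

$$\sum_{t=t_0}^T\Gamma_t\le(J_T-\Lambda_T)+(\Lambda_T-\Lambda_{t_0})+(\Lambda_{t_0}-J_{t_0-1})\le9.4d+3.2z.$$

By the last bound in (9), the exponential of $\sum_{t=t_0}^T(0.4\cdot\mathbf 1\{u_t<p_t\}-\Gamma_t)$ has expectation at most $1$. Outside a further event of probability $e^{-z}$,

$$\sum_{t=t_0}^T\mathbf 1\{u_t<p_t\}\le2.5\,(9.4d+4.2z)=23.5d+10.5z.$$

Outside one more event of probability $e^{-z}$, the Chernoff bound gives $\sum_{t=t_0}^T\mathbf 1\{u_t<L/t\}\le6L+z$.

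If $Z_t=1$, then $u_t<p_t$ or $u_t<L/t$. Adding the three counts yields $|S_T|\le30.5d+6L+12.5z$, which proves the tail bound. The expectation bound follows from $13\int_0^\infty\min(1,5e^{-z})\,dz=13(1+\log5)<34$. ∎

**Proof of Corollary 4.** We analyze the unstopped algorithm on an infinite stream; the stopped run agrees with it through round $\nu$. The condition on $B$ implies $k\ge1$. Let $n=\min(T,\lfloor k/\tau_k\rfloor)$, with $n=T$ if $\tau_k=0$. Then

$$n\ge1,\qquad d(n)\le2k,\qquad\frac1n\le\frac1T+\frac{2\tau_k}k.$$

The size $|S_t|$ is nondecreasing within each epoch, and at most $1+\log_2T$ epochs meet $[1,n]$. Apply Thm. 1(c), with $z=L+\log(1+\log_2T)$, at the last round in $[1,n]$ of each such epoch. With probability at least $1-5e^{-L}$,

$$\max_{t\le n}|S_t|\le62k+19L+13\log(1+\log_2T)\le B,$$

and hence $\nu\ge n$.

Next apply (5) at each horizon $2^{i+1}n$, $i\ge0$, with $z=L+i\le L(1+i)$. The total failure probability is at most $3e^{-L}\sum_ie^{-i}<5e^{-L}$. Choose $i$ with $2^in\le\nu<2^{i+1}n$. Since (4) holds pathwise and $F_t\ge0$,

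$$f(\overline{\mathbf w}_\nu)-f(\mathbf w^*)\le\frac{1200(1+i)^2}{2^i}\cdot\frac{G^2L}{\lambda n}\le\frac{2700\,G^2L}{\lambda n}.$$

The two failure probabilities sum to at most $10e^{-L}=\delta$. ∎

## C Lower Bound

**Proof of Theorem 5.** We may assume $\bar d(n)>1$, since otherwise there is nothing to prove. Let $m\ge0$ be the largest integer strictly below $(\bar d(n)-1)/2$. Since $n\bar\sigma_1\ge1$, there is a finite $N$ with

$$h:=\sum_{j=2}^N\min(1,n\bar\sigma_j)>2m.$$

Take the input space $\{2,\dots,N\}$ and orthonormal vectors $\mathbf e_1,\dots,\mathbf e_N$. Give input $j$ the probability and feature vector

$$\mu_j=\frac{\min(1,n\bar\sigma_j)}h,\qquad\Phi(j)=\frac{\mathbf e_1+\sqrt h\,\mathbf e_j}{\sqrt{2n}}.$$

All labels equal $1$, or $1+\varepsilon$ for the $\varepsilon$-insensitive loss.

*Admissibility.* We have $\|\Phi(j)\|^2=(1+h)/(2n)\le\bar d(n)/(2n)\le1$. From $(a+b)\otimes(a+b)\preceq2a\otimes a+2b\otimes b$,

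$$\Sigma\preceq\frac1n\,\mathbf e_1\otimes\mathbf e_1+\sum_{j=2}^N\frac{h\mu_j}n\,\mathbf e_j\otimes\mathbf e_j\preceq\sum_{j=1}^N\bar\sigma_j\,\mathbf e_j\otimes\mathbf e_j.$$

Thus $\sigma_j\le\bar\sigma_j$ for all $j$.

*The minimizer.* Optimality gives $\lambda\mathbf w^*=\sum_j\mu_j\theta_j\Phi(j)$, where $-\theta_j$ is a subgradient of the loss at $\langle\mathbf w^*,\Phi(j)\rangle$. With our labels, all five losses satisfy $|\ell'(a,y)|\le2(1+|a|)$ everywhere, and $-\ell'(a,y)\ge1/3$ for $|a|\le1/2$.

The kernel is nonnegative, and $\sum_j\mu_jK(i,j)=(1+h\mu_i)/(2n)\le1/n$. So $\omega=\max_i|\langle\mathbf w^*,\Phi(i)\rangle|$ satisfies

$$\omega\le\frac{2(1+\omega)}{\lambda n}\le\frac{1+\omega}3.$$

Hence $\omega\le1/2$, and $\theta_j\ge1/3$ for all $j$.

*Sparse models.* Let $\mathbf w$ be supported on a set $S$ with $|S|\le m$, and write $\lambda(\mathbf w-\mathbf w^*)=\sum_jc_j\Phi(j)$. Then

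$$\lambda^2\|\mathbf w-\mathbf w^*\|^2=\frac1{2n}\Big(\sum_jc_j\Big)^2+\frac h{2n}\sum_jc_j^2.$$

For $j\notin S$ we have $c_j=-\mu_j\theta_j$. Also $\sum_{j\in S}\mu_j\le m/h\le1/2$, so $\sum_{j\notin S}c_j\le-1/6$. By Cauchy–Schwarz,

$$\frac1{36}\le\Big(\sum_jc_j-\sum_{j\in S}c_j\Big)^2\le\Big(2n+\frac{2nm}h\Big)\lambda^2\|\mathbf w-\mathbf w^*\|^2\le3n\lambda^2\|\mathbf w-\mathbf w^*\|^2.$$

Strong convexity now gives $f(\mathbf w)-f(\mathbf w^*)\ge\frac\lambda2\|\mathbf w-\mathbf w^*\|^2\ge1/(216\lambda n)$. ∎

**Proof of Corollary 6.** Apply Thm. 5 with $n=T/(432C)$. On the resulting problem, an output with fewer than $(\bar d(n)-1)/2$ support vectors has error at least $2C/(\lambda T)$. By Markov's inequality, this occurs with probability at most $1/2$. The expected size is therefore at least $(\bar d(n)-1)/4$. Termwise comparison gives $\bar d(n)\ge\bar d(T)/(432C)$. ∎
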